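# Fast Rates for Noisy Interpolation Follow from Leaving Out One Feature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolating noisy data with the smallest $\ell_p$-norm, $1<p<2$, recovers a sparse ground truth at a polynomial rate. Donhauser, Ruggeri, Stojanovic and Yang proved this using the convex Gaussian minimax theorem, sharp concentration of $\ell_q$-norms and a second-order localization argument. We give a short elementary proof of their upper and lower bounds, with no loss in the rates, the parameter range or the probability. Deleting one feature from the dual problem shows that each coordinate outside the support is dominated by a power of a standard Gaussian variable. The remaining coordinate is located by the sign of a derivative at two points. The same method proves their theorem on maximum $\ell_p$-margin classifiers and removes two of the three terms in its bound.

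## 1 Introduction

An overparameterized linear model can fit noisy labels exactly and still predict well if it keeps most of the signal and spreads the noise thinly over the other coordinates. With isotropic features and a sparse ground truth, the min-$\ell_2$-norm interpolator spreads the noise but loses the signal. The min-$\ell_1$-norm interpolator keeps the signal but places the noise on few coordinates, and its error decays only logarithmically (Wang et al., 2022). Donhauser et al. (2022) showed that the intermediate norms do both, and determined the resulting rates.

Their proof first bounds the norm of the estimator and then controls every interpolator that obeys this bound. Since the norm is dominated by the cost of fitting the noise, it has to be computed with a relative error as small as the final rate. This accounts for most of the work and suggests a question:

> *Can the sharp rates be derived from estimates that are accurate only up to constant factors?*

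We show that they can, by working with the optimality conditions of the estimator itself.

- For regression, we reprove the main theorem of Donhauser et al. in full, including the lower bound, on a larger range of $p$ (Section 2).
- For classification, one further paragraph gives a bound of order $n/d$ for fixed $p$, which strengthens their second theorem (Section 3).

Section 4 explains the argument and compares it with the original one. The complete proofs are in the appendices. Beyond elementary facts, they use only the Bernstein and Vapnik–Chervonenkis (VC) inequalities.

## 2 Minimum-norm Interpolation in Regression

### 2.1 Setting

The data are $n$ independent pairs $(x_i,y_i)$ with $x_i\sim N(0,I_d)$ and $y_i=\langle x_i,w^*\rangle+\xi_i$. The noise $\xi_i\sim N(0,\sigma^2)$ is independent of $x_i$, and $w^*=(1,0,\dots,0)$. For $p\in(1,2)$, the estimator and its error are

$$\hat w=\arg\min\{\|w\|_p:\ \langle x_i,w\rangle=y_i\text{ for all }i\},\qquad R_{\mathcal R}(\hat w)=\|\hat w-w^*\|_2^2 .$$

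Throughout, $q=p/(p-1)>2$ and $a\vee b=\max(a,b)$. Constants, including those in $\lesssim$ and $\asymp$, never depend on $n$, $d$ or $p$.

### 2.2 Main Result

**Theorem 2.1.** *Suppose that $\sigma\asymp1$. There are constants $\kappa,c,C>0$ such that, whenever $p\in(1,2)$ and*

$$d\ge e^{\kappa q}\,n,\qquad n\ge\kappa\,q\,d^{2/q},\tag{1}$$

*the following holds with probability at least $1-Cd^{-c}$:*

$$\frac{\sigma^{4-2p}q^pd^{2p-2}}{n^p}\vee\frac{\sigma^2n}{d}\ \lesssim\ R_{\mathcal R}(\hat w)\ \lesssim\ \frac{\sigma^{4-2p}q^pd^{2p-2}}{n^p}\vee\frac{\sigma^2n\,2^q}{qd}.$$

The proof is in Appendix A.

**Recovering the original statement.** Theorem 2.1 of Donhauser et al. asserts these bounds, with $e^{\kappa_5q}$ in place of $2^q$, for some constants $\kappa_1,\dots,\kappa_5$ and all

$$n\ge\kappa_1,\qquad 1+\frac{\kappa_2}{\log\log d}<p<2,\qquad n\log^{\kappa_3}n\lesssim d\lesssim n^{q/2}\log^{-\kappa_4q}n.\tag{2}$$

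Take $\kappa_2=\kappa_4=1$, $\kappa_3=3\kappa+1$ and $\kappa_1$ large. Then (2) gives $q\le1+\log\log d$ and $\log d\le q\log n$. Hence $q\le1+\log q+\log\log n$, and so $q\le3\log\log n$. It follows that $e^{\kappa q}\le\log^{3\kappa}n\le d/n$. Also $qd^{2/q}/n\lesssim(\log\log n)/\log^2n$, so that $qd^{2/q}/n\le1/\kappa$. Thus (2) implies (1), and their theorem follows with $\kappa_5=\log2$.

**Smaller values of $p$.** If $d\asymp n^\beta$ with $\beta>1$ fixed, condition (1) allows $p-1$ to be of order $1/\log d$. Condition (2) stops at order $1/\log\log d$.

## 3 Maximum-margin Interpolation in Classification

### 3.1 Setting

Keep the same features and ground truth, and let $y_i=\xi_i\operatorname{sgn}(x_{i1})$. Here $\xi_i\in\{\pm1\}$, and its law given $x_i$ depends only on $x_{i1}$. As in Donhauser et al., this noise model does not vary with $n,d,p$, constants may depend on it, and

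$$f(t)=\mathbb E\,(1-t\,\xi_1|x_{11}|)_+^2$$

is assumed to attain its minimum at some $\bar\nu>0$. The estimator and its directional error are

$$\hat w=\arg\min\{\|w\|_p:\ y_i\langle x_i,w\rangle\ge1\text{ for all }i\},\qquad R_{\mathcal C}(\hat w)=\Big\|\frac{\hat w}{\|\hat w\|_2}-w^*\Big\|_2^2 .$$

### 3.2 Main Result

**Theorem 3.1.** *There are constants $\kappa,c,C>0$ such that, whenever $p\in(1,2)$ and (1) holds, with probability at least $1-Cd^{-c}$,*

$$R_{\mathcal C}(\hat w)\lesssim\frac{n\,2^q}{qd}.$$

The proof is in Appendix B.

**Comparison with the original bound.** In the range (2), Theorem 3.1 of Donhauser et al. bounds $R_{\mathcal C}(\hat w)$ by a constant times

$$\frac{q^{3p/2}d^{3p-3}\log^{3/2}d}{n^{3p/2}}\ \vee\ \frac{n\,e^{\kappa_4q}}{qd}\ \vee\ \frac{\log^{\kappa_5}d}{n}.$$

Theorem 3.1 above shows that the middle term suffices.

**Tightness.** For fixed $p$, our bound matches their lower bound of order $n/d$ for arbitrary interpolating classifiers (their Proposition 3.2). The error therefore falls below $1/n$ when $d\gg n^2$ and (1) holds. This is possible because the $1$-sparse unit vectors form a finite, well-separated set, so no continuous parameter has to be estimated.

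## 4 Proof Idea and Role of the Assumptions

### 4.1 Proof idea

Consider regression, and let $a_1,\dots,a_d\in\mathbb R^n$ be the columns of the data matrix. By duality, $|\hat w_j|=|\langle a_j,\hat\lambda\rangle|^{q-1}$, where $\hat\lambda$ minimizes

$$\frac1q\sum_l|\langle a_l,\lambda\rangle|^q-\langle y,\lambda\rangle .$$

**The noise coordinates.** For $j\ge2$, let $\lambda^j$ be the minimizer after the $j$-th summand is deleted. Putting a summand back can only lower its value at the minimizer, so

$$|\hat w_j|\le|\langle a_j,\lambda^j\rangle|^{q-1}.$$

The vector $\lambda^j$ is independent of $a_j$, so the inner product is $\|\lambda^j\|_2$ times a standard Gaussian variable. The factor $2^q/q$ in both theorems is then a ratio of Gaussian moments. Deleting a second summand shows that the terms for different $j$ are almost uncorrelated, and Chebyshev's inequality controls their sum.

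**The signal coordinate.** The number $\hat w_1$ minimizes a convex function of one variable. It is enough to find the sign of the derivative at two deterministic points, and this requires only constant-factor estimates.

### 4.2 Comparison with the original proof

| Task | Donhauser et al. | Here |
|---|---|---|
| Handling the design | Gaussian minimax theorems, applied to three optimization problems | Optimality conditions and counting points in half-spaces |
| Gaussian $\ell_q$-norms | Relative error $(n/d)\vee(\operatorname{polylog}(d)/n)$, from Paouris et al. (2017) | Constant relative error |
| Locating the estimator | Second-order expansion of its norm, then two rounds of refinement | Deleting columns, and two sign checks |
| Classification | A separate localization, four rounds of refinement and uniform expansions of the empirical loss | The same noise bound, and a comparison of two function values |

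### 4.3 Limitations

We keep the model of the original theorems: isotropic Gaussian features, a $1$-sparse ground truth and a fixed noise level. Gaussianity gives every unit projection of a column the same law. In regression it also lets us split $a_1$ into a multiple of the residual and an independent part. We prove nothing about other designs.

## 5 Related Work

The analysis of general minimum-norm interpolators through the Gaussian minimax theorem is due to Koehler et al. (2021). Wang et al. (2022) sharpened it for $p=1$, and Donhauser et al. (2022) for $1<p<2$. The regression lower bound $\sigma^2n/d$ is due to Muthukumar et al. (2020).

Three recent papers avoid that theorem in order to reach non-Gaussian designs, and are more general than ours in this respect. The closest is Kur and Bizeul (2026), which uses the local theory of Banach spaces. It recovers the first term of the regression rate up to logarithmic factors, and bounds the noise contribution to the mean squared error by $C^{1/(p-1)}n/d$ for $p-1$ down to order $1/\log d$. Adamczak et al. (2026) prove upper bounds for anisotropic features through new theorems of Dvoretzky–Milman type. Barzilai and Shamir (2026) show that the dual problem is nearly Euclidean. Their $\ell_p$ bound requires $n\ll d^{2/q}$ and so does not cover (1).

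Several of our devices come from earlier work. Minimizing out the noise coordinates and studying their cost appears in the last two papers. Bounding that cost by duality appears in Chinot et al. (2022). The counting argument of Appendix C is the small-ball method of Koltchinskii and Mendelson (2015). Our dual problem is an M-estimation problem with features in the role of observations, and comparing a residual with its leave-one-out version is standard there (El Karoui, 2013). Deriving stability from strong convexity, and a variance bound from stability, follows Bousquet and Elisseeff (2002) and Devroye and Wagner (1979). Our contribution is to show that these tools suffice for Theorem 2.1 at full strength and give the improved Theorem 3.1.

## 6 Conclusion

The fast rates of $\ell_p$ interpolation can be proved without a precise computation of the minimal norm. One bound on the noise coordinates serves both regression and classification. The two problems differ in the signal coordinate, whose shrinkage contributes to the regression error but does not affect the order of the directional error. Whether the argument stays this short for non-Gaussian features is left open.

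## Appendix A. Proof of Theorem 2.1

Fix a constant $\varepsilon\in(0,1/2]$. For regression, $\varepsilon=1/2$. We take $\kappa$ sufficiently large in terms of $\varepsilon$ and the noise model. The constants $c,C$ may change between lines and do not depend on $\kappa$. "With high probability" means with probability at least $1-Cd^{-c}$, and we intersect only a bounded number of such events.

Let $Z\sim N(0,1)$ and $m_s=\mathbb E|Z|^s$. Stirling's formula gives $m_s\asymp(s/e)^{s/2}$ uniformly in $s\ge1$. Together with $m_{2q}=(2q-1)m_{2q-2}$, this yields

$$\frac{m_{2q}}{m_q^2}\asymp2^q,\qquad\frac{m_{2q-2}}{m_q^2}\asymp\frac{2^q}{q},\qquad\mu:=(dm_q)^{1/q}\asymp\sqrt q\,d^{1/q}.\tag{3}$$

From (1) and $e^x\ge x$ we obtain

$$e^q\le d^{1/\kappa},\qquad\log d\le qd^{1/q}\le n,\qquad\nu_0:=(\mu/\sqrt n)^p\lesssim\kappa^{-1/2}.\tag{4}$$

We use Bernstein's inequality in the following form (Vershynin, 2018, Section 2.8). An average of $k$ i.i.d. sub-exponential variables with positive mean lies within a factor $1\pm\varepsilon$ of that mean with probability at least $1-2e^{-ck}$, where $c$ depends only on $\varepsilon$ and their law. By (4), this is a high-probability event if $k\ge n$. In particular, a standard Gaussian vector in dimension $k\ge n$ has norm $\asymp\sqrt k$ with high probability.

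After passing to the dual problem, the proof has two parts.

1. *Noise step.* We bound $\sum_{j\ge2}\hat w_j^2$ (Proposition A.3).
2. *Signal step.* We show that $1-\hat w_1\asymp\nu_0$ (Proposition A.5).

### A.1 The dual problem

The following notation lets everything up to and including Lemma A.4 cover both problems.

| | column $a_j\in\mathbb R^n$ | target $b$ | cone $\Lambda$ | projection $\Pi v$ onto $\Lambda$ |
|---|---|---|---|---|
| Regression | $(x_{ij})_{i\le n}$ | $y$ | $\mathbb R^n$ | $v$ |
| Classification | $(y_ix_{ij})_{i\le n}$ | $(1,\dots,1)$ | $[0,\infty)^n$ | $v_+$ |

In both cases $a_2,\dots,a_d$ are i.i.d. $N(0,I_n)$ and independent of $(a_1,b)$.

The letter $J$ always denotes a subset of $[d]=\{1,\dots,d\}$ with $|J|\ge d-2$. Almost surely, $(a_l)_{l\in J}$ spans $\mathbb R^n$ for every such $J$. Say that $w\in\mathbb R^J$ *fits* $v\in\mathbb R^n$ if

$$\Big\langle\eta,\sum_{l\in J}w_la_l-v\Big\rangle\ge0\quad\text{for all }\eta\in\Lambda .$$

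This means $\sum_lw_la_l=v$ in regression, and $\sum_lw_la_l\ge v$ entrywise in classification. Thus $\hat w$ is the vector of least $\ell_p$-norm in $\mathbb R^d$ that fits $b$. Write $\varphi(x)=|x|^{q-2}x$.

**Lemma A.1.** *For each $J$ and $v$, the function*

$$F_{J,v}(\lambda)=\frac1q\sum_{l\in J}|\langle a_l,\lambda\rangle|^q-\langle v,\lambda\rangle$$

*has a unique minimizer $\lambda$ on $\Lambda$. The unique vector of least $\ell_p$-norm in $\mathbb R^J$ that fits $v$ is given by $w_l=\varphi(\langle a_l,\lambda\rangle)$, and*

$$\|w\|_p^p=\sum_{l\in J}|\langle a_l,\lambda\rangle|^q=\langle v,\lambda\rangle=-pF_{J,v}(\lambda).\tag{5}$$

*Proof.* The function is strictly convex and coercive, and its gradient at the minimizer is $\sum_lw_la_l-v$. The derivative there is nonnegative in every direction $\eta\in\Lambda$, so $w$ fits $v$. The derivative along $\lambda$ vanishes, which gives (5) because $(q-1)p=q$. If $w'$ also fits $v$, Hölder's inequality gives

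$$\|w\|_p^p=\langle v,\lambda\rangle\le\sum_{l\in J}w'_l\langle a_l,\lambda\rangle\le\|w'\|_p\|w\|_p^{p-1}.$$

So $w$ has least norm, and it is unique because $\|\cdot\|_p^p$ is strictly convex. ∎

The next lemma, proved in Appendix C, is the only uniform estimate we need.

**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-1/d$ on which, for all $J$ and all unit vectors $u,u'\in\mathbb R^n$,*

$$\sum_{l\in J}|\langle a_l,u\rangle|^q\ge(1-\varepsilon)\mu^q,\tag{6}$$

$$\sum_{l\in J}|\langle a_l,u\rangle|^{q-2}\langle a_l,u'\rangle^2\ge d^{1/4}q^{q/2-1}.\tag{7}$$

On $\mathcal E$, (5) and (6) give $(1-\varepsilon)\mu^q\|\lambda\|_2^q\le\langle v,\lambda\rangle\le\|\Pi v\|_2\|\lambda\|_2$. Hence every minimizer in Lemma A.1 satisfies

$$\|\lambda\|_2^{q-1}\le\frac{\|\Pi v\|_2}{(1-\varepsilon)\mu^q}.\tag{8}$$

### A.2 Noise step

**Proposition A.3.** *With high probability, $\displaystyle\sum_{j\ge2}\hat w_j^2\lesssim\frac{2^q\|b\|_2^2}{qd}$.*

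*Proof.* For distinct $j,k\ge2$, let $F$, $F_j$, $F_{jk}$ denote $F_{J,b}$ with $J=[d]$, $[d]\setminus\{j\}$, $[d]\setminus\{j,k\}$. Let $\hat\lambda$, $\lambda^j$, $\lambda^{jk}$ be their minimizers. These are nonzero by Lemma A.1, since $0$ does not fit $b$. Put

$$u^j=\frac{\lambda^j}{\|\lambda^j\|_2},\qquad u^{jk}=\frac{\lambda^{jk}}{\|\lambda^{jk}\|_2},\qquad g_j=\langle a_j,u^j\rangle .$$

Given $b$ and all columns other than $a_j$, the variable $g_j$ is standard Gaussian.

**Step 1: Deleting one column.** Adding $F(\hat\lambda)\le F(\lambda^j)$ and $F_j(\lambda^j)\le F_j(\hat\lambda)$ gives $|\langle a_j,\hat\lambda\rangle|\le|\langle a_j,\lambda^j\rangle|$. By Lemma A.1 and (8), on $\mathcal E$,

$$|\hat w_j|\le\|\lambda^j\|_2^{q-1}|g_j|^{q-1}\le\frac{2\|b\|_2}{dm_q}\,|g_j|^{q-1}\qquad\text{for all }j\ge2 .$$

In view of (3), it remains to show that with high probability

$$\sum_{j\ge2}|g_j|^{2q-2}\le2d\,m_{2q-2}.\tag{9}$$

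**Step 2: Deleting a second column.** The tangent line to the convex function $t\mapsto t^{q/2}$ at $t=x^2$ gives, for real $x$ and $z$,

$$\tfrac1q|x+z|^q\ge\tfrac1q|x|^q+\varphi(x)z+\tfrac12|x|^{q-2}z^2 .$$

Let $\Delta=\lambda^j-\lambda^{jk}$. By optimality, $\langle\nabla F_{jk}(\lambda^{jk}),\Delta\rangle\ge0$ and $F_{jk}(\lambda^j)\le F_j(\lambda^j)\le F_j(\lambda^{jk})$. Therefore

$$\frac12\sum_{l\ne j,k}|\langle a_l,\lambda^{jk}\rangle|^{q-2}\langle a_l,\Delta\rangle^2\le F_{jk}(\lambda^j)-F_{jk}(\lambda^{jk})\le\frac1q|\langle a_k,\lambda^{jk}\rangle|^q .$$

On $\mathcal E$, we bound the left side from below by (7) and obtain

$$\|u^j-u^{jk}\|_2^2\le\frac{4\|\Delta\|_2^2}{\|\lambda^{jk}\|_2^2}\le\frac{8\,|\langle a_k,u^{jk}\rangle|^q}{d^{1/4}q^{q/2}} .$$

The variable $\langle a_k,u^{jk}\rangle$ is standard Gaussian, $m_q\lesssim q^{q/2}$, and the complement of $\mathcal E$ contributes at most $4/d$ to the expectation. Hence

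$$\mathbb E\|u^j-u^{jk}\|_2^2\lesssim d^{-1/4}.\tag{10}$$

**Step 3: Chebyshev's inequality.** Put $s=2q-2$, $\psi(x)=|x|^s/m_s-1$ and $g_j'=\langle a_j,u^{jk}\rangle$. Integrating $\psi(g_k)$ over $a_k$ gives zero, and $g_j'$ does not depend on $a_k$. Thus

$$\mathbb E\,\psi(g_j)\psi(g_k)=\mathbb E\,\big(\psi(g_j)-\psi(g_j')\big)\psi(g_k).\tag{11}$$

By the mean value theorem,

$$|\psi(g_j)-\psi(g_j')|\le\frac{s}{m_s}\big(|g_j|^{s-1}+|g_j'|^{s-1}\big)|g_j-g_j'| .$$

Given $b$ and all columns other than $a_j$, both $g_j$ and $g_j'$ are standard Gaussian, and their difference is $N(0,\|u^j-u^{jk}\|_2^2)$. The conditional Cauchy–Schwarz inequality, the estimate for $m_s$ and (10) give

$$\mathbb E\big(\psi(g_j)-\psi(g_j')\big)^2\lesssim\frac{s^2\sqrt{m_{4s-4}}}{m_s^2}\,\mathbb E\|u^j-u^{jk}\|_2^2\le C^qd^{-1/4}.$$

Also $\mathbb E\psi(g_k)^2\le m_{2s}/m_s^2\le C^q$. By Cauchy–Schwarz, (11) is at most $C^qd^{-1/8}$, and so

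$$\mathbb P\Big(\sum_{j\ge2}\psi(g_j)>d\Big)\le\frac1{d^2}\,\mathbb E\Big(\sum_{j\ge2}\psi(g_j)\Big)^2\le C^q\big(d^{-1}+d^{-1/8}\big)\le2d^{-1/10}.$$

The last inequality uses $e^q\le d^{1/\kappa}$ with $\kappa$ large. This proves (9). ∎

### A.3 Signal step

Apply Lemma A.1 with $J=\{2,\dots,d\}$. Write $\lambda(v)$ for the minimizer and $V(v)=\|w\|_p^p$ for the cost of fitting $v$ without the first column. By (5), $V(v)=\max_{\lambda\in\Lambda}\{-pF_{J,v}(\lambda)\}$ is a maximum of affine functions of $v$. So $V$ is convex, and $p\lambda(v)$ is a subgradient at $v$. Minimizing first over $w_2,\dots,w_d$ shows that $\hat w_1$ minimizes the convex function

$$h(t)=|t|^p+V(b-ta_1).\tag{12}$$

**Lemma A.4.** *If $v$ is independent of $(a_2,\dots,a_d)$, then with high probability*

$$\frac1{1+\varepsilon}\Big(\frac{\|\Pi v\|_2}{\mu}\Big)^p\le V(v)\le\|\Pi v\|_2\,\|\lambda(v)\|_2\le\frac1{1-\varepsilon}\Big(\frac{\|\Pi v\|_2}{\mu}\Big)^p .$$

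*Proof.* The last two inequalities follow from (5) and (8), since $1/(q-1)=p-1\le1$. For the first, we may assume $\Pi v\ne0$. Put $u=\Pi v/\|\Pi v\|_2\in\Lambda$ and $S=\sum_{l\ge2}|\langle a_l,u\rangle|^q$. Given $v$, the sum $S$ has mean at most $\mu^q$ and variance at most $dm_{2q}$. By Chebyshev's inequality, (3) and (4), we have $S\le(1+\varepsilon)\mu^q$ except with probability $C2^q/d\le Cd^{-1/2}$. Any $w$ that fits $v$ satisfies

$$\|\Pi v\|_2=\langle u,v\rangle\le\sum_{l\ge2}w_l\langle a_l,u\rangle\le S^{1/q}\|w\|_p .$$

Raise this to the power $p$ and use $p/q\le1$. ∎

For the rest of this appendix we consider regression only.

**Proposition A.5.** *With high probability, $1-\hat w_1\asymp\nu_0$.*

*Proof.* Fix a deterministic $\nu\in(0,1/2]$. The residual at $t=1-\nu$ is $r=\xi+\nu a_1$. With $\lambda=\lambda(r)$, a subgradient of $h$ at this point is

$$p\big[(1-\nu)^{p-1}-\langle a_1,\lambda\rangle\big].\tag{13}$$

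Let $\tau^2=\sigma^2+\nu^2\asymp1$ and $G=(\sigma a_1-\nu\xi/\sigma)/\tau$. The vectors $G$ and $r/\tau$ are jointly Gaussian, standard and uncorrelated. Hence $G$ is independent of $(r,a_2,\dots,a_d)$, and therefore of $\lambda$. Since $a_1=(\nu/\tau^2)r+(\sigma/\tau)G$, identity (5) gives

$$\langle a_1,\lambda\rangle=\frac{\nu}{\tau^2}V(r)+\frac\sigma\tau\|\lambda\|_2\,g,\qquad g\sim N(0,1).$$

With high probability $\|r\|_2\asymp\sqrt n$, and Lemma A.4 gives $V(r)\asymp1/\nu_0$ and $\|\lambda\|_2\asymp1/(\nu_0\sqrt n)$. The second term is then at most half of the first in absolute value, provided $|g|\le c\nu\sqrt n$. So there are constants $0<c_1<1<c_2$, independent of $\nu$ and $\kappa$, such that

$$c_1\frac{\nu}{\nu_0}\le\langle a_1,\lambda\rangle\le c_2\frac{\nu}{\nu_0}$$

with probability at least $1-Cd^{-c}-2e^{-cn\nu^2}$.

Apply this at $\nu_-=\nu_0/(4c_2)$ and $\nu_+=2\nu_0/c_1$, which lie in $(0,1/2]$ by (4). Both events have high probability, because

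$$n\nu_0^2\asymp q^p(d^2/n)^{p-1}\ge qd^{1/q}\ge\log d .$$

Since $(1-\nu)^{p-1}\in[1/2,1]$, the subgradient (13) is positive at $t=1-\nu_-$ and negative at $t=1-\nu_+$. By convexity, $\nu_-\le1-\hat w_1\le\nu_+$. ∎

*Proof of Theorem 2.1.* We have

$$R_{\mathcal R}(\hat w)=(1-\hat w_1)^2+\sum_{j\ge2}\hat w_j^2,\qquad\nu_0^2\asymp\frac{q^pd^{2p-2}}{n^p},$$

and $\|b\|_2^2=\|y\|_2^2\lesssim n$ with high probability. As $\sigma\asymp1$, Propositions A.3 and A.5 give the upper bound and the first term of the lower bound.

For the second term, let $X$ be the matrix with columns $a_j$ and put $u=\xi/\|\xi\|_2$. From $X(\hat w-w^*)=\xi$ we get

$$\|\xi\|_2=\langle X^\top u,\hat w-w^*\rangle\le\|X^\top u\|_2\,\|\hat w-w^*\|_2 .$$

Since $\xi$ is independent of $X$, the vector $X^\top u$ is $N(0,I_d)$. With high probability $\|X^\top u\|_2^2\lesssim d$ and $\|\xi\|_2^2\gtrsim\sigma^2n$, so $R_{\mathcal R}(\hat w)\gtrsim\sigma^2n/d$. ∎

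## Appendix B. Proof of Theorem 3.1

We show that $\hat w_1\ge\bar\nu/2$ with high probability. The function $t\mapsto(1-t\xi_1|x_{11}|)_+^2$ is convex, and it is positive and strictly convex on $[-T,T]$ when $0<|x_{11}|<1/T$. Hence $f$ is positive and strictly convex, and $f(\bar\nu/2)>f(\bar\nu)$.

The entries of $a_1$ are $\xi_i|x_{i1}|$. Thus $\|\Pi(b-ta_1)\|_2^2/n$ is an average of i.i.d. sub-exponential variables with mean $f(t)$. Apply Bernstein's inequality and Lemma A.4 at $t=\bar\nu$ and $t=\bar\nu/2$. With high probability, the function $h$ in (12) satisfies

$$\nu_0\,h(\bar\nu)\le\nu_0\bar\nu^p+\frac{1+\varepsilon}{1-\varepsilon}f(\bar\nu)^{p/2},\qquad\nu_0\,h(\bar\nu/2)\ge\frac{1-\varepsilon}{1+\varepsilon}f(\bar\nu/2)^{p/2}.$$

By compactness, $f(\bar\nu/2)^{p/2}-f(\bar\nu)^{p/2}$ is bounded away from zero for $p\in[1,2]$. Choose $\varepsilon$ small and then $\kappa$ large, so that $\nu_0$ is small by (4). Then $h(\bar\nu)<h(\bar\nu/2)$, and convexity forces $\hat w_1\ge\bar\nu/2$.

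Finally, put $\rho=\sum_{j\ge2}\hat w_j^2/\hat w_1^2$. Proposition A.3 with $\|b\|_2^2=n$ gives

$$R_{\mathcal C}(\hat w)=2-\frac{2}{\sqrt{1+\rho}}\le\rho\lesssim\frac{n\,2^q}{qd}.\qquad∎$$

## Appendix C. Proof of Lemma A.2

We use the VC inequality for half-spaces (Devroye et al., 1996, Theorem 12.5 and Chapter 13). If $P_D$ is the empirical measure of $D>2(n+1)$ independent draws from a law $P$ on $\mathbb R^n$, then for $t>0$,

$$\mathbb P\Big(\sup_{H\text{ half-space}}|P_D(H)-P(H)|>t\Big)\le8\Big(\frac{eD}{n+1}\Big)^{n+1}e^{-Dt^2/32}.$$

Put $\delta=(n/d)^{1/4}$, so that $d^{-1/4}\le\delta\le e^{-\kappa q/4}$. Let $\mathcal E$ be the event that the supremum is at most $\delta/4$ for the sample $a_2,\dots,a_d$. Since $d/n\ge e^{2\kappa}$ is large,

$$\mathbb P(\mathcal E^c)\le8\exp\Big(2n\log\frac{ed}{n}-\frac{n}{1024}\sqrt{\frac dn}\Big)\le e^{-n}\le\frac1d .$$

The set $\{x:|\langle x,u\rangle|>t\}$ is a disjoint union of two half-spaces. Moreover, $J\setminus\{1\}$ omits at most $3\le\delta d/2$ indices of $[d]$. So on $\mathcal E$, for all $J$, all unit $u$ and all $t\ge0$,

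$$\#\{l\in J:|\langle a_l,u\rangle|>t\}\ge d\big(\mathbb P(|Z|>t)-\delta\big)_+ .\tag{14}$$

**Proof of (6).** Integrate (14) and use $\mathbb P(|Z|^q>t)\le m_{2q}/t^2$:

$$\frac1d\sum_{l\in J}|\langle a_l,u\rangle|^q\ge\int_0^\infty\big(\mathbb P(|Z|^q>t)-\delta\big)_+dt\ge m_q-\int_0^\infty\min\Big(\delta,\frac{m_{2q}}{t^2}\Big)dt=m_q-2\sqrt{\delta m_{2q}} .$$

By (3), $2\sqrt{\delta m_{2q}}\le C(2e^{-\kappa/4})^{q/2}m_q$. This is at most $\varepsilon m_q$ for large $\kappa$.

**Proof of (7).** By (14) and $\mathbb P(|Z|\le\delta)\le\delta$, at most $2\delta d$ indices $l\in J$ have $|\langle a_l,u'\rangle|\le\delta$. Also $\mathbb P(|Z|>\sqrt q)\ge ce^{-q}\ge4\delta$ for large $\kappa$. So by (14), at least $3\delta d$ indices $l\in J$ have $|\langle a_l,u\rangle|>\sqrt q$. At least $\delta d$ terms of the sum in (7) therefore exceed $q^{q/2-1}\delta^2$. Since $\delta^3d\ge d^{1/4}$, this proves (7). ∎
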